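# A Truthful Approximation Scheme for Deadline-Sensitive Jobs in Computing Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the offline allocation of a cluster of capacity $C$, over $T$ time slots, to $n$ batch jobs that are all available at time 0. Each job has a private value, deadline, demand and parallelism bound. Jain, Menache, Naor and Yaniv gave a truthful $\left(\frac{C}{C-k}\cdot\frac{s}{s-1}\right)$-approximation to the optimal social welfare, where $k$ is the largest parallelism bound and $s$ is the slackness of the deadlines. Later algorithms removed one or the other of the two factors.

We remove both. For every fixed $\varepsilon>0$ we give a deterministic $(1+\varepsilon)$-approximation mechanism that is truthful in all four parameters and makes no assumption on $s$ or $k$. The capacity, demands and parallelism bounds are integers given in binary, and the running time is polynomial in $T$ and the input length. The result extends to users who submit explicit lists of alternative jobs. Unless FPT = W[1], the degree of the polynomial must depend on $\varepsilon$, even for $T=2$.

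**Keywords:** Malleable Jobs, Approximation Schemes, Truthful Mechanisms, Cloud Computing

## 1 Introduction

**Background and motivation.** The owner of a batch job usually cares about when it ends, and much less about how many servers it holds along the way. The *bounded flexible scheduling* problem of Jain, Menache, Naor and Yaniv [13, 14] gives this freedom to the provider. A job asks for a volume of work by a deadline, and it may be served at any rate up to its parallelism bound. The provider wants to maximize the total value of the completed jobs, although users may misreport any parameter.

The main result of [14] is a truthful greedy mechanism with ratio $\frac{C}{C-k}\cdot\frac{s}{s-1}$. Here every deadline is at least $s$ times the shortest possible duration of its job. On the algorithmic side, Wu and Loiseau [20] improved the ratio to $\frac{s}{s-1}$, and Guo and Shen [12] gave the ratio $\frac{C}{C-k}$. These are the best guarantees we know of. Both stay bounded away from 1 when $s$ and $k/C$ are fixed, and a single job that is urgent and wide makes both vacuous. Appendix B discusses earlier work and the ideas we borrow from it.

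**Our contributions.** We work in the offline model of [14], with resources measured in integer multiples of a public unit.

- *An approximation scheme.* For every fixed $\varepsilon>0$ we obtain a $(1+\varepsilon)$-approximation in time polynomial in $T$ and the input length (Theorem 3.5). This improves on all the ratios above for any fixed $s$ and $k/C$, and it covers the case $s=1$, $k=C$. The main step shows that a near-optimal schedule has an outline, called a *template*, that takes only logarithmically many bits to describe.
- *Deterministic truthfulness.* The algorithm optimizes exactly over a set of schedules that does not depend on the bids. It therefore yields a dominant-strategy mechanism, with no restriction on the direction in which users may lie (Theorem 4.1).
- *Richer bids.* The same guarantees hold when each user lists several alternative jobs, for example one for each completion time (Theorem 5.1).
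- *A limit on the running time.* There is no FPTAS unless P = NP, and no EPTAS unless FPT = W[1] (Proposition 3.6).

The degree of our polynomial grows very quickly with $1/\varepsilon$. The result determines which approximation ratios are attainable, but it does not compete with the greedy algorithms in speed.

## 2 The Model

There are $T$ time slots, each of capacity $C$, and $n$ users. User $j$ owns a job with a rational value $v_j\ge0$, a deadline $d_j\in[T]=\{1,\dots,T\}$, a demand $D_j$ and a parallelism bound $k_j$. The numbers $C,D_j,k_j$ are positive integers written in binary. Real demands are allowed in [14]. We fix a public unit instead, which may be exponentially fine, since our running time depends on $C$ only through $\log C$.

A *bundle* is a vector $y\in\mathbb R_{\ge0}^T$. It *completes* job $j$ if
$$\sum_{t\le d_j}\min\{y(t),k_j\}\ge D_j .$$
User $j$ values a bundle at $v_j$ if it completes the job, and at 0 otherwise. A *schedule* gives each user a bundle $y_j$, with $\sum_jy_j(t)\le C$ for all $t$. A set of jobs is *feasible* if some schedule completes all of them. We write $v(S)$ for the total value of $S$, and $OPT$ for the largest value of a feasible set. No slackness condition is imposed.

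## 3 The TemplateSplit Algorithm

The algorithm first lists polynomially many templates, each of which sets aside a few large bundles (Section 3.2). It then divides those bundles among the users by a dynamic program on a binary tree (Section 3.3).

### 3.1 Preliminaries

Until Theorem 3.5 we assume that $1/\varepsilon$ is an integer. Logarithms written $\log$ have base 2, and powers of two may have negative exponents. Put
$$N=2nT\lceil\log 2C\rceil,\qquad \Lambda=\log N,\qquad K_0=5^{1/\varepsilon}.$$
Constants hidden in $O(\cdot)$ depend only on $\varepsilon$.

The *load* of job $j$ at time $t$ is the work it must have received by then:
$$f_j(t)=\big(D_j-k_j(d_j-t)^+\big)^+ .$$
Let $F_S=\sum_{j\in S}f_j$ and $y(X)=\sum_{t\in X}y(t)$. The following facts are standard (compare [12, 20]), and they also hold for real $D_j$ and $k_j$. All proofs not given in this section are in Appendix C.

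**Lemma 3.1.**

(a) *A bundle $y$ completes $j$ if and only if $y(X)\ge f_j(|X|)$ for all $X\subseteq[d_j]$.*

(b) *A set $S$ can be completed within capacities $C_t$ if and only if every $S'\subseteq S$ satisfies $\sum_t\min\{C_t,k_{S'}(t)\}\ge\sum_{j\in S'}D_j$, where $k_{S'}(t)=\sum_{j\in S':\,d_j\ge t}k_j$.*

(c) *A set $S$ is feasible if and only if $F_S(t)\le Ct$ for $t=0,\dots,T$.*

### 3.2 A Small Family of Templates

**Definition 1.** A *template* is a list of bundles $z=(z_1,\dots,z_M)$ with $\sum_rz_r(t)\le C$ for all $t$. Its *leftover* is the capacity vector $C-\sum_rz_r(t)$.

**Theorem 3.2.** *There is a power of two $\delta\le\varepsilon$, depending only on $\varepsilon$, for which the following holds. From $n,T,C,\varepsilon$ alone one can compute, in time $N^{O(1)}$, a family $\mathcal Z$ of templates with $M=O(\Lambda)$ bundles each. For every feasible set $S$ there are $z\in\mathcal Z$ and disjoint sets $H,A\subseteq S$ such that:*

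(a) *$|H|\le K_0$ and $v(H\cup A)\ge(1-2\varepsilon)v(S)$.*

(b) *$H$ can be completed within the leftover of $z$.*

(c) *Each $j\in A$ has an index $r(j)$ and a share $\lambda_j>0$ such that $\lambda_jz_{r(j)}$ completes $j$. For each index, either one job uses it and has share 1, or the shares of its jobs sum to at most $1-\delta/2$.*

We outline the idea. Discarding jobs of small total value creates spare capacity, in such a way that at any time only $O(1)$ jobs have load above the spare amount. Once $H$ is set aside, the spare amount is nondecreasing and passes through only $O(\Lambda)$ powers of two.

A job whose load is $2^b$ times the spare amount must be described with about $b$ bits. Loads never decrease, so this job remains among the $O(1)$ large ones for the next $b$ doublings. All large jobs together therefore cost $O(\Lambda)$ bits. The same charging pays for a grid on the time axis, and on that grid the other jobs can be merged into $O(\Lambda)$ containers.

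### 3.3 Splitting a Template

Given a template, it would be easy to approximate the best assignment of shares. Our payments, however, need exact optimization, and tracking $M$ shares to precision $1/n$ takes $n^M$ states. We restrict the way in which bundles may be divided. Set
$$h=\lceil\log(8n/\delta)\rceil,\qquad Q=8/\delta,\qquad U=128Q/(\delta^2\varepsilon),$$
$$G=(M+h+1)(1+1/\varepsilon),\qquad Y=(U+1)^M3^G .$$

**Definition 2.** A *label* is a vector $x\in\mathbb Z_{\ge0}^M$ with $\prod_r(1+x(r))\le Y$. A *splitting* assigns a label to each node of the complete binary tree of depth $h$. The root gets $(U,\dots,U)$, and the labels of two siblings sum to twice the label of their parent.

A label $x$ at depth $a$ represents the bundle $\frac{1}{U2^a}\sum_rx(r)z_r$. Thus the bundles at the leaves sum to $\sum_rz_r$.

Identify the leaves with the field $GF(2^h)$, and the users with distinct field elements. Let $\Phi$ be the set of polynomials of degree at most 2 over this field. A uniformly random $\varphi\in\Phi$ sends the users to uniform, three-wise independent leaves.

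**Definition 3.** The *range* $\mathcal R$ consists of all schedules obtained as follows. Choose $z\in\mathcal Z$, $\varphi\in\Phi$, a splitting, and a set $H$ of at most $K_0$ users. The users of $H$ receive any bundles that together fit in the leftover of $z$. The bundle of each leaf goes to at most one user outside $H$ whom $\varphi$ maps to that leaf. All other users receive nothing.

The range depends only on $n,T,C,\varepsilon$. TemplateSplit, listed in Appendix A, returns a schedule of maximum welfare in $\mathcal R$.

**Analysis.** We bound the running time first and the loss in welfare second.

**Lemma 3.3.** *A schedule of maximum welfare in $\mathcal R$ can be found in time $N^{O(1)}$ times a polynomial in the input length.*

*Proof.* The number of labels is at most
$$Y^2\sum_{x\in\mathbb Z_{\ge0}^M}\prod_r(1+x(r))^{-2}\le 2^MY^2=N^{O(1)} .$$
They form a downward closed set, so they can be listed efficiently. Enumerate $z$, $\varphi$ and $H$. For each subset of $H$, a flow computation tests whether it can be completed in the leftover.

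For a leaf $\nu$ and a label $x$, let $V(\nu,x)$ be the largest value of a job $j\notin H$ with $\varphi(j)=\nu$ that the represented bundle completes, or 0 if there is none. For a node $\nu$ with children $\nu',\nu''$, let
$$V(\nu,x)=\max\{V(\nu',x')+V(\nu'',x'') : x',x''\text{ labels},\ x'+x''=2x\}. \tag{1}$$
The entry for the root and $(U,\dots,U)$ is the best welfare of the users outside $H$. □

**Lemma 3.4.** *Let $z,H,A$ be as in Theorem 3.2. Then $\mathcal R$ contains a schedule of welfare at least $v(H)+(1-3\varepsilon)v(A)$.*

*Proof.* For $j\in A$, let $a_j$ be the least $a\in\{0,\dots,h\}$ with $\lambda_jU2^a\ge Q$, or $h$ if there is none. Put
$$q_j=\lceil\lambda_jU2^{a_j}\rceil,\qquad \hat\lambda_j=q_j/(U2^{a_j}).$$
Then $\lambda_j\le\hat\lambda_j\le(1+\delta/8)\lambda_j+2^{-h}$, and $q_j\le2Q$ whenever $a_j>0$. A job of share 1 has $a_j=0$ and $q_j=U$. For every other index, the rounded shares sum to at most $1-\delta/4$.

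Choose $\varphi$ at random. The *home* of $j$ is the node at depth $a_j$ on the path from the root to $\varphi(j)$. Discard $j$ if one of the following events occurs. All three refer to the whole of $A$, before any discarding.

1. Another job has the same leaf.
2. The sum of $q_i$ exceeds $U$, over the jobs $i$ with $r(i)=r(j)$ whose home is on the path to $\varphi(j)$.
3. Some node $\nu$ on this path, at depth $a$, has $\sum_{i:\,\varphi(i)\text{ below }\nu}\ln(1+\hat\lambda_i2^a)>G$.

Condition on $\varphi(j)$, so that the other leaves are pairwise independent. Event 1 has probability at most $n2^{-h}\le\varepsilon$.

Event 2 is impossible for a job of share 1. For any other job, the sum has mean at most $(1-\delta/4)U+2Q\le(1-\delta/8)U$. Its variance is at most $\sum_{i:\,r(i)=r(j),\,a_i>0}q_i^22^{-a_i}\le2QU$. By Chebyshev's inequality, the event has probability at most $128Q/(\delta^2U)=\varepsilon$.

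In event 3, the term of $j$ is at most $h+1$. Since $\ln(1+x)\le\min\{x,\sqrt x\}$, the sum of the other terms has mean and variance at most $\sum_i\hat\lambda_i\le M$. Chebyshev's inequality and a union bound over depths give probability at most $(h+1)M\varepsilon^2/(M+h+1)^2\le\varepsilon$.

Fix $\varphi$ for which the surviving jobs have value at least $(1-3\varepsilon)v(A)$. For a node $\nu$ at depth $a$, define
$$x_\nu(r)=\Big[U-\sum_{i:\ \text{home on the path to }\nu}q_i\Big]+\sum_{i:\ a_i\le a,\ \varphi(i)\text{ below }\nu}q_i2^{a-a_i},$$
where both sums range over survivors with $r(i)=r$. The bracket is nonnegative, because event 2 fails for the job in its sum with the deepest home.

The root gets $(U,\dots,U)$. A job whose home is $\nu$ itself contributes $-q_i+q_i=0$ to $x_\nu$. Hence each child inherits the bracket of its parent, and each term of the parent's second sum appears, doubled, in exactly one child. So siblings sum to twice their parent.

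Next,
$$1+x_\nu(r)\le(U+1)\prod_i(1+\hat\lambda_i2^a),$$
where the product is over survivors of index $r$ with leaves below $\nu$. Event 3 fails for every survivor, so $\prod_r(1+x_\nu(r))\le(U+1)^Me^G\le Y$. We have therefore defined a splitting.

Each survivor $j$ has its own leaf, whose bundle is at least $\hat\lambda_jz_{r(j)}$ and so completes $j$. The jobs of $H$ are completed in the leftover. □

**Theorem 3.5.** *In the model of Section 2, for every fixed $\varepsilon\in(0,1]$, TemplateSplit with parameter $1/\lceil10/\varepsilon\rceil$ is a deterministic $(1+\varepsilon)$-approximation to the optimal social welfare. Its running time is polynomial in $T$ and the input length.*

*Proof.* Let $\varepsilon'$ be the parameter. Apply Theorem 3.2 to an optimal set. By Lemmas 3.3 and 3.4, the algorithm obtains at least $(1-5\varepsilon')OPT\ge OPT/(1+\varepsilon)$ within the stated time. □

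The dependence of the degree on $\varepsilon$ cannot be removed under standard assumptions.

**Proposition 3.6.** *Even for $T=2$ and without incentive constraints, the problem has no FPTAS unless P = NP. Unless FPT = W[1], it has no EPTAS, that is, no scheme whose running time is a computable function of $\varepsilon$ times a fixed polynomial.*

## 4 Incentive Compatible Mechanisms

### 4.1 Preliminaries

Each user reports a value, a deadline, a demand and a parallelism bound. Write $b_j(y)$ for the value of a bundle according to the report of $j$, and $v_j(y)$ for its true value. Utility is true value minus payment. A mechanism is *truthful* if a true report maximizes utility whatever the others report. It is *individually rational* if a true report never gives negative utility.

One kind of lie needs attention. A user who reports a later deadline or a larger parallelism bound may still receive a bundle that completes the true job. Our range consists of actual schedules, so the standard VCG argument [18] covers such lies too.

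### 4.2 Truthfulness of TemplateSplit

The mechanism computes $y^*\in\mathcal R$ of maximum reported welfare. If $y_j^*$ completes the reported job, it is trimmed to exactly the reported demand, within the reported deadline and parallelism bound. Otherwise user $j$ receives nothing. User $j$ pays
$$W_{-j}-\sum_{i\ne j}b_i(y_i^*),\qquad\text{where }W_{-j}=\max_{y\in\mathcal R}\sum_{i\ne j}b_i(y_i).$$

**Theorem 4.1.** *In the model of Section 2, for every fixed $\varepsilon>0$, there is a deterministic, truthful and individually rational mechanism that gives a $(1+\varepsilon)$-approximation to the optimal social welfare. It runs in time polynomial in $T$ and the input length. Payments are nonnegative, and rejected users pay nothing.*

*Proof.* Each $W_{-j}$ is computed by Lemma 3.3 with the value of $j$ set to 0. Trimming cannot increase the true value of a bundle. Under any report, the utility of $j$ is therefore at most
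$$v_j(y_j^*)+\sum_{i\ne j}b_i(y_i^*)-W_{-j}\ \le\ \max_{y\in\mathcal R}\Big(v_j(y_j)+\sum_{i\ne j}b_i(y_i)\Big)-W_{-j}.$$
The right side is nonnegative and does not depend on the report of $j$. A true report attains it. Finally,
$$\sum_{i\ne j}b_i(y_i^*)\le W_{-j}\le\sum_ib_i(y_i^*),$$
so the payment lies between 0 and $b_j(y_j^*)$. □

The theorem also holds if a bundle is worthless whenever it exceeds the true parallelism bound or runs past the true deadline. Because of trimming, that convention leaves a truthful user's utility unchanged, and it can only lower a liar's.

## 5 Extension: Users with Several Alternatives

Suppose each user has a private, explicitly given list of alternatives $(v,d,D,k)$, and values a bundle by the best alternative it completes. This includes any non-increasing value function of the completion time. For such valuations, [13] gave a ratio of about 2 with truthfulness in expectation.

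**Theorem 5.1.** *Theorem 4.1 holds for users with explicit lists of alternatives.*

*Proof.* Keep the same range. In Lemma 3.3, also enumerate one alternative for each user of $H$, and scan the lists when evaluating a leaf. For the ratio, apply Theorem 3.2 to the alternatives that determine the users' values in an optimal schedule. Trim each bundle to the best reported alternative that it completes. The proof of Theorem 4.1 is unchanged. □

## A TemplateSplit Algorithm

```
Input: n reported jobs, T, C, and the accuracy parameter.
Output: a schedule of maximum reported welfare in the range.
1  compute the templates (Theorem 3.2) and the labels (Definition 2)
2  foreach template z, polynomial φ, and set H of at most K0 users do
3      find the most valuable subset of H that fits in the leftover of z
4      fill the table V from the leaves to the root, using (1)
5      record the combined schedule
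6  return the first recorded schedule of maximum welfare
```

## B Related Work

**Scheduling Problems.** Wu and Loiseau [20] also show that $\frac{s}{s-1}$ is optimal for a class of greedy algorithms that order jobs by value per unit of demand. Both [20] and [12] give exact algorithms, with running times exponential in the number of deadlines or slots.

Our problem is related to unsplittable flow on a path, which has a PTAS [9] and parameterized schemes for short paths [7]. We borrow three ideas from that literature: discarding tasks to create slack [10], merging small tasks into boxes [11], and rounding the profile of tasks that share an edge [2]. Lemma C.1 uses quasi-uniform sampling [19, 3] and the counting method of Clarkson and Shor [4]. Proposition 3.6 adapts the reduction of Kulik and Shachnai [17].

**Mechanism Design.** Optimizing over a fixed range with VCG payments was studied by Nisan and Ronen [18]. Dobzinski and Nisan [6] used it to obtain a PTAS for multi-unit auctions with explicitly listed bids. Serving a constant number of bidders exactly, as we do with $H$, is their idea. Krysta, Telelis and Ventre [16] treat a constant number of goods. A template has logarithmically many goods, which is why we need the tree of Section 3.3. Its repeated halving resembles buddy allocation [15]. Azar et al. [1] study truthful online scheduling under a slackness condition.

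## C Proofs Omitted from Section 3

### C.1 Preliminaries

**Proof of Lemma 3.1.** Part (a) follows from
$$\sum_{t\le d_j}\min\{y(t),k_j\}=\min_{X\subseteq[d_j]}\big(y(X)+k_j(d_j-|X|)\big).$$
By max-flow min-cut, $S$ can be completed if and only if
$$\sum_{j\in S'}D_j\le\sum_{t\in X}C_t+\sum_{j\in S'}k_j\,\big|[d_j]\setminus X\big|\qquad\text{for all }S'\subseteq S,\ X\subseteq[T].$$
Choosing the worst $X$ gives (b). When $C_t=C$, the worst $X$ of size $t$ is $[t]$, and choosing the worst $S'$ then gives (c). □

We now prepare the proof of Theorem 3.2. A *ramp* consists of a real interval $[l,d]\subseteq[0,T]$ of positive length and a *rate* $k>0$. We call $l$ its start, $d$ its deadline and $k(d-l)$ its demand. Its *work* in an interval $I$ is $k\,|[l,d]\cap I|$, and its load $f(t)$ is its work in $[0,t]$. A job in a feasible set is the ramp with start $d_j-D_j/k_j$, deadline $d_j$ and rate $k_j$.

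A ramp *covers* another if its deadline is no earlier and its load is no smaller at every integer time. This relation is transitive. We obtain a covering ramp by enlarging the interval at the same rate. We also obtain one by *flattening*, which moves the start earlier while keeping the deadline and demand. The symbols $f_j$, $k_j$ and $w_j(I)$ always denote the load, rate and work of the current ramp of job $j$.

An object is *cheap* if a fixed decoder recovers it in time $N^{O(1)}$ from $n,T,C,\varepsilon$ and a string of $O(\Lambda)$ bits. We use self-delimiting codes, so a positive integer $x$ costs $O(1+\log x)$ bits.

### C.2 Creating Spare Capacity

**Lemma C.1.** *There is an integer $K\ge2$, depending only on $\varepsilon$, with the following property. Every set $S$ of ramps with values has a subset $R$ with $v(R)\le\varepsilon v(S)$ such that*
$$\sum_{j\in S}\min\{f_j(t),\theta\}\le K\theta\qquad\text{whenever }\theta>0\text{ and }F_R(t)\le2\theta .$$

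*Proof.* For $x>0$ let $X(t,x)=\{j:f_j(t)\ge x\}$. For $S'\subseteq S$, call the nonempty sets $X(t,x)\cap S'$ the *traces* on $S'$. We first show that for $r\ge2$ there are at most $8r^2|S'|$ traces of size at most $r$.

Represent ramp $j$ by the line segment $x\mapsto l_j+x/k_j$ on $[0,D_j]$. A trace is then the set of segments on or below a point $(x,t)$. Choose a witness point for each trace, and move it slightly up and to the left so that all defining inequalities are strict. We may now perturb the segments into general position without losing a trace.

Sweep $x$ upward from 0. New traces of size at most $r$ arise only when a segment ends, or at a crossing with fewer than $r$ segments below it. Each such event creates at most $r$ of them.

All segments begin at $x=0$, and two cross at most once. The lower envelope of any $u$ of them therefore has no pattern $a,b,a,b$, and so has at most $2u-1$ pieces [5]. Sample each segment with probability $1/r$. A crossing with fewer than $r$ segments below it appears on the envelope of the sample with probability at least $1/(er^2)$. Hence there are at most $2er|S'|$ such crossings. The number of traces is at most $r(1+|S'|+2er|S'|)\le8r^2|S'|$. In particular, some job of $S'$ lies in at most $8r^3$ traces of size at most $r$.

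Now sample each job of $S$ independently with probability $p=\varepsilon/2$. Let $r_0$ be a large power of two. For each power of two $r\ge r_0$, fix an order of $S$ by repeatedly removing a job that lies in at most $8(4r)^3$ traces of size at most $4r$ on the remaining jobs. Call that job *forced* if one of these traces has at least $r$ members but fewer than $pr/2$ sampled members.

By the Chernoff bound, a job is forced with probability at most $\sum_{r\ge r_0}8(4r)^3e^{-pr/8}$. Choose $r_0$ so that this is at most $\varepsilon/2$. Let $R$ consist of the sampled and the forced jobs, and fix an outcome with $v(R)\le\varepsilon v(S)$.

Let $X=X(t,x)$ have $2r\le|X|<4r$, for a power of two $r\ge r_0$. Either its first $r$ jobs in the order for $r$ are all forced, or $X$ has at least $pr/2$ sampled jobs. Thus every $X(t,x)$ satisfies
$$|X(t,x)|\le2r_0+(16/\varepsilon)\,|X(t,x)\cap R|.$$
Integrating over $x\in(0,\theta]$ gives $\sum_j\min\{f_j(t),\theta\}\le2r_0\theta+(16/\varepsilon)F_R(t)$. Take $K=2r_0+32/\varepsilon$. □

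Fix a power of two $\delta\le\min\{\varepsilon,2^{-16}K^{-2}\}$ and put $P=8nT$. Given a set $H$ of jobs and a set $A$ of ramps, define
$$c(t)=Ct-F_H(t),\qquad \psi(t)=c(t)-F_A(t).$$
For integer $t$, let $\bar c(t)$ and $\sigma(t)$ be the minima of $c$ and $\psi$ over the integers in $[t,T]$. Both are nondecreasing. Loads are nondecreasing too, so a total load that is at most $c$ at all integers is also at most $\bar c$.

Let $t_0$ be the last integer with $\bar c(t_0)=0$. When $\sigma(t)>0$, let $\theta(t)$ be the largest power of two not exceeding $\sigma(t)$.

**Lemma C.2.** *Every feasible set $S$ has disjoint subsets $H,A$ satisfying Theorem 3.2(a). The jobs of $A$ can be covered by ramps in $[t_0,T]$ with integer deadlines and lengths at least 1, so that $\psi(t_0)=0$ and the following hold for all integers $t\in(t_0,T]$.*

(P1) *$\sigma(t)>0$ and $\theta(t)\le\bar c(t)\le P\theta(t)$.*

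(P2) *$\sum_{j\in A}\min\{f_j(t),\theta(t)\}\le K\theta(t)$.*

(P3) *If a ramp starts at $l\in(t-1,t)$, then $t<T$ and $t-l\le P^3\theta(t)/\theta(t+1)$.*

(P4) *The values of $\theta$ lie in a cheap set $\Theta$ of size $O(\Lambda)$. There are integers $b_j\ge0$, independent of $t$, with $\sum_jb_j=O(\Lambda)$ and $f_j(t)\le2^{b_j}\theta(t)$.*

*Proof.* **Choosing $H$.** Sort $S$ by non-increasing value. Let $n_0=0$ and $n_{a+1}=5n_a+2$. For some $a<1/\varepsilon$, the jobs with ranks in $(n_a,n_{a+1}]$ have value at most $\varepsilon v(S)$. Let $H$ be the jobs of rank at most $n_a$. Then $|H|\le K_0$, and any $4|H|+2$ other jobs have total value at most $\varepsilon v(S)$.

For $j\notin H$, replace $k_j$ by $\min\{k_j,D_j\}$. This preserves loads at integers and makes all lengths at least 1.

**First removal.** The function $c$ has at most $2|H|+1$ linear pieces. On one piece, its values at integers form a nonnegative arithmetic progression with at most $T+1$ terms. All terms except the smallest are within a factor $T$ of each other. So the positive values of $\bar c$ lie in at most $4|H|+2$ intervals $[x,Tx]$, with $1\le x\le CT$.

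For each such interval, consider the jobs of $S\setminus H$ whose load reaches $x/(2n)$. If there are any, remove one that reaches it at the earliest integer time. Suppose $\bar c(t)\in[x,Tx]$. Either a load of at least $x/(2n)$ was removed at time $t$, or the total load at $t$ was below $x/2$. In both cases the remaining load is at most $(1-4/P)\bar c(t)$.

**Raising rates.** Consider a remaining ramp with non-integer start $l$, and let $q=\lceil l\rceil$. Its deadline is at least $q+1$. If its rate is below $\bar c(q+1)/P^2$, raise it to this value, and move the start toward $q$ so that the load at $q$ is unchanged. The new ramp covers the old one and still has length at least 1.

These changes add at most $nT\bar c(t)/P^2$ to the load at an integer $t$. The total load is now at most $(1-2/P)\bar c(t)$.

**Second removal.** Apply Lemma C.1 to the remaining ramps, remove the resulting set $R$, and call the rest $A$. The two removals lose at most $2\varepsilon v(S)$. Since $c(t_0)=\bar c(t_0)=0$, all ramps lie in $[t_0,T]$ and $\psi(t_0)=0$.

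We have $2\bar c(t)/P\le\sigma(t)\le\bar c(t)$, which gives (P1). Also $\psi\ge F_R$ at all integers, so $F_R(t)\le\sigma(t)<2\theta(t)$. This gives (P2). For (P3), use $t-l=f_j(t)/k_j\le P^2\bar c(t)/\bar c(t+1)$ together with (P1).

For (P4), let $\Theta$ be the set of powers of two in the intervals $[x/P,Tx]$. It consists of $O(1)$ runs of $O(\Lambda)$ consecutive powers, so it is cheap. It contains every power of two in $[\theta(t),\bar c(t)]$.

Let $b_j$ count the $\vartheta\in\Theta$ for which $\theta(t)\le\vartheta\le f_j(t)$ at some integer $t>t_0$. Since $f_j(t)\le\bar c(t)$, we get $f_j(t)\le2^{b_j}\theta(t)$. For a given $\vartheta$, let $t^*$ be the last integer with $\theta(t^*)\le\vartheta$. Every job that counts $\vartheta$ has $f_j(t^*)\ge\theta(t^*)$, so by (P2) at most $K$ jobs count it. Hence $\sum_jb_j\le K|\Theta|$. □

### C.3 Dividing the Time Axis

From now on assume $A\ne\emptyset$. Writing down every time at which $\theta$ changes could take order $\Lambda\log T$ bits. The next lemma shows that approximate times suffice and are cheap.

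**Lemma C.3.** *The ramps of $A$ can be replaced by covering ramps in $[t_0,T]$, and this interval can be divided into $O(\Lambda)$ segments, with the following properties. Each segment $I$ has a scale $\theta_I$, which is a power of two. The scales are nondecreasing from left to right, and each occurs at most twice.*

(S1) *At each integer $t\in I$ other than its left end, $F_A(t)\le c(t)-\theta_I/2$ and $\theta_I\ge\bar c(t)/(2P)$.*

(S2) *$\sum_j\min\{w_j(I),\theta_I\}\le2K\theta_I$, and $w_j(I)\le2^{b_j+1}\theta_I$ for every $j$.*

(S3) *Let $\kappa_I$ be the total rate of the ramps with an endpoint in the interior of $I$. The integers $B_I=\lceil\log(2+\kappa_I|I|/\theta_I)\rceil$ sum to $O(\Lambda)$.*

(S4) *The list of segments, scales and numbers $B_I$ is cheap.*

*Proof.* In this proof $f_j$, $F$ and $\psi$ refer to the ramps of Lemma C.2, and $f_j'$ to their replacements.

**Phases.** Divide the integers in $(t_0,T]$ into maximal runs $(t_{i-1},t_i]$, $i=1,\dots,m$, on which $\theta$ has a constant value $\theta_i$. Call these *phases*, and put $\Delta_i=t_i-t_{i-1}$. By (P4), $m=O(\Lambda)$. At the end of a phase the minimum defining $\sigma$ is attained, so $\psi(t_i)=\sigma(t_i)<2\theta_i$. In particular, $\psi(t_{i-1})<\theta_i$.

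Call phase $i$ *regular* if $2\le i\le m-2$ and no ramp of $H$ has an endpoint in the window $[t_{i-2},t_{i+2}]$. A point lies in at most five windows, so only $O(1)$ phases are irregular.

For regular $i$, let $J_i$ be the set of ramps of $A$ with an endpoint in the window. Put $E_i=8K\cdot2^{\max_{j\in J_i}b_j}$, where an empty maximum is 0. For irregular $i$, put $E_i=16T$. Each job belongs to at most ten sets $J_i$, so
$$\sum_i\log E_i=O(\Lambda). \tag{2}$$

Let $i$ be regular. On its window, $\psi+F_{J_i}$ is linear. Call its slope $\rho_i$. By (P2) and (P4), $F_{J_i}(t)\le E_i\theta(t)/8$. For $a\in\{i-1,i,i+1\}$ we obtain
$$\rho_i\Delta_a\le\psi(t_a)+F_{J_i}(t_a)\le E_i\theta_a/4,$$
$$\rho_i(\Delta_a+1)\ge\psi(t_a+1)-\psi(t_{a-1})\ge\theta_{a+1}-\theta_a\ge\theta_{a+1}/2 .$$
Together these give
$$\theta_{a+1}\le4\rho_i\Delta_a\le E_i\theta_a . \tag{3}$$
It follows that $\Delta_{i-1}$ and $\Delta_{i+1}$ are both within a factor $E_i$ of $\Delta_i$.

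For every $i$, let $p_i$ be the largest power of two not exceeding $\max\{1,\Delta_i/E_i^3\}$. Irregular phases have $p_i=1$, and we set $p_{m+1}=1$. If $p_i>1$, then
$$p_i\le\tfrac14\min\{\Delta_{i-1},\Delta_i,\Delta_{i+1}\},\qquad\rho_ip_i\le\theta_{i-1}/2,\qquad\theta_{i+1}=2\theta_i=4\theta_{i-1}. \tag{4}$$
The first two claims follow from (3). The third holds because $\theta_{a+1}\le\psi(t_a)+\rho_i<3\theta_a$ for $a\in\{i-1,i\}$.

**Flattening.** Flatten to length $p_i$ every ramp that has its deadline in phase $i$ and is shorter than $p_i$. This happens only if $p_i>1$, and the new start is an integer greater than $t_0$.

Suppose some loads change at an integer $t$. Let $d$ be the latest deadline among the affected jobs, and let $i$ be its phase. Then $d-p_i<t<d$, so $t$ is in phase $i-1$ or $i$. All affected jobs have deadlines in $(t,d]$. They therefore belong to $J_i$ and satisfy $f_j'(t)\le f_j(d)$. Thus
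$$c(t)-\sum_jf_j'(t)\ \ge\ \psi(t)+F_{J_i}(t)-F_{J_i}(d)\ =\ \psi(d)-\rho_i(d-t)\ \ge\ \theta(t)/2. \tag{5}$$
The final bound also holds at integers $t>t_0$ where no load changes.

**Segments.** Let $\tau_0=t_0$, and let $\tau_i$ be $t_i$ rounded up to a multiple of $p_i$. Give the segment $I_i=[\tau_{i-1},\tau_i]$ the scale $\theta_i$. By (4), its length lies in $[\frac34\Delta_i,\frac54\Delta_i]$, and $\theta_i\le\theta(t)\le2\theta_i$ for integers $t\in(\tau_{i-1},\tau_i]$. With (5) and (P1), this proves (S1).

By (4), a flattened job with deadline after $t_{i+1}$ starts after $\tau_i$. If $p_i=p_{i+1}=1$, it follows that $f_j'(\tau_i)=f_j(t_i)$ for all $j$. Otherwise $\theta_{i+1}=2\theta_i$ and $f_j'(\tau_i)\le f_j(t_{i+1})$ for all $j$. In either case (P2) and (P4) give (S2).

**Rates in regular segments.** Consider a new ramp with an endpoint in the interior of $I_i$. If its deadline is in phase $i$ or $i+1$, it belongs to $J_i$ and has length at least $\min\{p_i,p_{i+1}\}$. Otherwise it was not flattened and it starts in $I_i$. It then belongs to $J_i$ and contains $[\tau_i,t_{i+1}]$, which has length at least $\frac34\Delta_{i+1}$.

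Since $p_a\ge\Delta_a/(2E_a^3)$ for every $a$, in both cases the rate is at most $f_j(t_{i+1})\cdot2E_i^4E_{i+1}^3/\Delta_i$. By (3), $F_{J_i}(t_{i+1})\le E_i^2\theta_i$. Therefore
$$\kappa_{I_i}|I_i|/\theta_i\le4E_i^6E_{i+1}^3 .$$
By (2), the regular segments contribute $O(\Lambda)$ to the sum in (S3).

**Rates in irregular segments.** Here $\tau_i=t_i$. All ramps have length at least 1. So for an integer $t>t_0$, the ramps starting by time $t-1$ have total rate at most $\bar c(t)\le P\theta(t)$. For $i=m$, this gives $\kappa_{I_m}\le P\theta_m$.

For $i<m$, it gives $\kappa_{I_i}\le P\theta_{i+1}$. Put $\xi=P^3\theta_i/\theta_{i+1}$. If $\xi\ge1$, then $\kappa_{I_i}\le P^4\theta_i$.

If $\xi<1$, cut $I_i$ at $t_i-\xi$ into two segments of scale $\theta_i$. This preserves (S1) and (S2). By (P3), no ramp starts in $(t_i-1,t_i-\xi)$, so the first part has $\kappa\le P\theta_i$. The second has $\kappa\xi\le P^4\theta_i$.

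Thus each of the $O(1)$ irregular segments has $B_I=O(\Lambda)$, and (S3) follows.

**Encoding.** Bit masks specify the irregular phases and the scales within $\Theta$. The numbers $E_i$ and $B_I$ take $O(\Lambda)$ bits in total. Write $\tau_0$ and the irregular $\tau_i$ in binary. The extra cuts are determined by these data.

For regular $i$, the length $\Delta_i$ is within a factor $2E_i$ of the already known length $\tau_{i-1}-\tau_{i-2}$. There are thus $O(\log E_i)$ candidates for $p_i$. Given $p_i$, the point $\tau_i$ is one of the next $O(E_i^3)$ multiples of $p_i$ after $\tau_{i-1}$. So $\tau_i$ costs $O(\log E_i)$ bits, and (2) gives (S4). □

We will repeatedly use the fact that the scales of the segments up to and including $I$ sum to at most $4\theta_I$.

**Lemma C.4.** *The ramps of Lemma C.3 can be replaced by covering ramps, and the segments divided into $O(\Lambda)$ cells in total, so that every ramp occupies a union of cells. Each cell $e$ has a tolerance $u(e)$, which is a power of two, and the cells and tolerances are cheap. Let $\mu_j$ be the least tolerance on ramp $j$. Then:*

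(M1) *The total load at any time in $I$ increases by at most $21K\delta\theta_I$.*

(M2) *$\sum_{e\subseteq I}u(e)|e|\le14K\theta_I$, and $\sum_{j\text{ on }e}\min\{k_j,u(e)\}\le4Ku(e)$ for every cell $e$.*

(M3) *$\sum_{j:\,k_j>\mu_j}\log(k_j/\mu_j)=O(\Lambda)$.*

*Proof.* **A fine grid.** Divide each segment $I$ into equal parts of length $\pi=\delta|I|2^{-B_I}$. Move all ramp endpoints in its interior outward to this grid. The added work is at most $2\pi\kappa_I\le2\delta\theta_I$.

Call a ramp *big in $I$* if it now has $w_j(I)>\theta_I$, and *small in $I$* otherwise. By (S2), at most $3K$ ramps are big, and the small ones have total work at most $3K\theta_I$.

**Marks.** Mark the ends of $I$. Scan, from left to right, the starts of the small ramps contained in $I$. Mark a start whenever the demand of such ramps starting after the previous mark, up to and including this start, exceeds $\delta\theta_I$. Finally, mark all endpoints in $I$ of the big ramps.

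There are $O(1)$ marks, all on the fine grid, so they cost $O(B_I)$ bits. The ramps lying strictly between two consecutive marks $x<y$ have total demand at most $\delta\theta_I$. Flatten them to start at $x$. This changes the load only inside $(x,y)$, and by at most $\delta\theta_I$.

**Cells.** Between consecutive marks $x<y$, add the points $x+\pi(1+\delta)^a$ and $y-\pi(1+\delta)^a$, for integers $a\ge0$, that lie in $(x,y)$. Together with the marks, they divide $I$ into $n_I=O(B_I)$ cells.

A ramp with an endpoint in $(x,y)$ is small, and it now contains $x$ or $y$. Moving that endpoint outward to a cell boundary multiplies its work in $[x,y]$ by at most $1+\delta$. This adds at most $3K\delta\theta_I$ work in $I$.

At a time in $I$, all the changes together increase the load by at most $4(2+3K)\delta\theta_I+\delta\theta_I$. This proves (M1).

**Tolerances.** Let $w(e)$ be the work in a cell $e\subseteq I$ of the ramps that are small in $I$. Put $a_e=1+\lfloor n_Iw(e)/\theta_I\rfloor$. Then $\sum_{e\subseteq I}a_e\le(6K+1)n_I$, so all the $a_e$ can be written in unary with $O(\Lambda)$ bits.

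Let $u(e)$ be the least power of two that is at least $a_e\theta_I/(n_I|e|)$. The first part of (M2) follows. The small ramps have total rate at most $u(e)$ on $e$, and at most $3K$ ramps are big. This gives the second part.

If $k_j>\mu_j=u(e)$ for a cell $e\subseteq I$ of ramp $j$, then $j$ is big in $I$. Its work in $I$ changed only in the first step, so
$$k_j/\mu_j\le n_Iw_j(I)/\theta_I\le n_I2^{b_j+2}.$$
The sum in (M3) is at most $3K\sum_I(2+\log n_I)+\sum_jb_j=O(\Lambda)$. □

### C.4 Containers

**Lemma C.5.** *Let $L=4K$. The ramps of Lemma C.4 can be assigned to a cheap list of $O(\Lambda)$ ramps in $[t_0,T]$, called containers, with the following properties.*

(a) *The interval of a container includes the intervals of its jobs.*

(b) *A container either holds one job and has at least that job's rate, or has at least $1+\delta$ times the total rate of its jobs.*

(c) *On each cell $e$, the total rate of the containers exceeds that of the jobs by at most $60L\delta u(e)$.*

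*Proof.* **Levels.** The *level* of job $j$ is the least power of two $\gamma\ge\max\{k_j,\mu_j\}$. For a level $\gamma$, call a cell *low* if $u(e)\le\gamma$, and *visible* if $u(e)\le\gamma/\delta$. Every job contains a low cell of its level. On a low cell, a job of level $\gamma$ has $k_j\le(\gamma/u(e))\min\{k_j,u(e)\}$. By (M2), the jobs of level $\gamma$ have total rate at most $L\gamma$ there.

Extend each job in both directions, as far as possible, over cells that are not visible at its level. An extended job of level $\gamma$ on a cell $e$ contains the nearest low cell on one of the two sides of $e$, where $e$ itself is allowed. It contained that low cell before the extension as well. So the extended jobs of level $\gamma$ have total rate at most $2L\gamma$ on any cell.

Only levels $\gamma<\delta u(e)$ are extended over $e$. The extension therefore adds rate at most $2L\delta u(e)$ on $e$, and afterwards
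$$\sum_{j\text{ on }e}\min\{k_j,u(e)\}\le2Lu(e). \tag{6}$$
An extended interval is determined by its level and its first and last visible cells.

**Tall jobs.** Call $j$ *tall* if $k_j>\mu_j$. Give it its own container on its extended interval, with rate $k_j$ rounded up to a multiple of $\delta\mu_j$. On each of its cells, this adds at most $\delta\min\{k_j,u(e)\}$.

Anchor each tall job at one of its cells of tolerance $\mu_j$. By (M2), a cell anchors at most $L$ jobs, and we record how many. Given the anchor, the level and the rounded rate cost $O(1+\log(k_j/\mu_j))$ bits. By (M3), these costs sum to $O(\Lambda)$.

Record in unary how many visible cells the job has on each side of its anchor. On such a cell $k_j\ge\delta u(e)/2$, so by (M2) each cell is counted at most $2L/\delta$ times. The tall containers are therefore cheap.

**Other jobs.** A job that is not tall has level $\gamma=\mu_j$, and all its cells have tolerance at least $\gamma$. Let $V_\gamma$ list, from left to right, the cells with $\gamma\le u(e)\le\gamma/\delta$, indexed from 1. Each cell is in $O(1)$ lists, so $\sum_\gamma|V_\gamma|=O(\Lambda)$.

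The visible cells of the job form a run of consecutive entries of $V_\gamma$. Let $g\ge0$ be such that the length of this run lies in $[2^g,2^{g+1})$. The *pivot* of the job is the first index in its run that is divisible by $2^g$. Group the jobs by level, $g$ and pivot. For given $\gamma$ and $g$, there are at most $|V_\gamma|/2^g$ possible groups. The jobs of a group share a cell, so their total rate is at most $2L\gamma$.

Put $\delta_g=\delta/(g+1)^2$. Within a group, scan the starts from left to right. Mark the first one. Then mark a start whenever the rate starting after the previous mark, up to and including this start, exceeds $\delta_g\gamma$. Move each start left to the nearest mark, and treat the deadlines symmetrically. This adds rate at most $\delta_g\gamma$ on any cell. It leaves at most $Z_g=(1+2L/\delta_g)^2$ distinct intervals.

Make one container for each of these intervals. Its rate is $1+\delta$ times the total rate of its jobs, rounded up to a multiple of $\delta_g\gamma/Z_g$.

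A group has $O((g+1)^4)$ containers. Each takes $O(g+1)$ bits, with its ends given relative to the pivot. Including a flag for each empty group, the total is
$$\sum_\gamma\sum_{g\ge0}O\big((g+1)^5\big)\,|V_\gamma|/2^g=O(\Lambda).$$
This also bounds the number of containers.

**The added rate.** Fix a cell $e$. The extension added at most $2L\delta u(e)$. By (6), rounding the tall rates and multiplying the other extended jobs by $1+\delta$ add at most another $2L\delta u(e)$.

Beyond this, a group adds at most $3\delta_g\gamma$, and only if one of its extended jobs contains $e$. In that case $\gamma\le u(e)$. Moreover, the pivot differs by less than $2^{g+1}$ from the number of cells of $V_\gamma$ up to $e$. So at most four groups contribute for each $\gamma$ and $g$. Their total contribution is at most
$$12\sum_{\gamma\le u(e)}\gamma\sum_{g\ge0}\delta_g\le48\delta u(e).$$
The three bounds sum to at most $60L\delta u(e)$. □

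### C.5 From Containers to Templates

**Proof of Theorem 3.2.** Take $H$ and $A$ from Lemma C.2. If $A$ is empty, the zero template suffices. Otherwise, construct the containers, and let $F^*$ be their total load.

**The containers leave room.** By Lemma C.5(c) and (M2), the containers add at most $3360K^2\delta\theta_I$ work in segment $I$. Together with (M1), the load at a time in $I$ exceeds that of Lemma C.3 by at most
$$(4\cdot3360K^2+21K)\,\delta\theta_I\le\theta_I/4 .$$
Put $\eta=1/(8P)$. By (S1), $F^*(t)\le c(t)-\eta\bar c(t)$ for integers $t>t_0$. Apply this at an integer $t'\ge t$ with $c(t')=\bar c(t')=\bar c(t)$. Since $F^*$ is nondecreasing,
$$F^*(t)\le(1-\eta)\bar c(t)\le(1-\eta)c(t). \tag{7}$$
For $t\le t_0$ we have $F^*(t)=0$, so (7) holds there too.

Truncate each container at the integer part of its deadline, and regard it as a job. This does not increase its load. By (7) and Lemma 3.1(c), these jobs are feasible together with $H$, even after their rates and demands are divided by $1-\eta$.

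**Placing the containers.** The decoder must schedule the containers without knowing $H$ exactly. For $H'\subseteq H$, define
$$\alpha_{H'}(t)=(C-k_{H'}(t))^+,\qquad\beta_{H'}=\sum_t\min\{C,k_{H'}(t)\}-\sum_{j\in H'}D_j .$$
These are integers in $[0,CT]$. For $0\le W\le C$ and $k\ge0$ we have
$$\min\{C,k\}-\min\{C-W,k\}=\big(W-(C-k)^+\big)^+ .$$
So by Lemma 3.1(b), $H$ can be completed within capacities $C-W(t)$ if and only if
$$\sum_t\big(W(t)-\alpha_{H'}(t)\big)^+\le\beta_{H'}\qquad\text{for all }H'\subseteq H. \tag{8}$$

Round each $\alpha_{H'}(t)$ and $\beta_{H'}$ down to its $1+\lceil\log(1/\eta)\rceil$ leading bits. Each number keeps at least a $1-\eta$ fraction of its value. There are $O(1)$ subsets $H'$, and each $\alpha_{H'}$ has $O(1)$ steps. Each step position and each rounded number takes $O(\Lambda)$ bits. The rounded system is therefore cheap.

The rounded system implies (8). Conversely, if $W$ satisfies (8), then $(1-\eta)W$ satisfies the rounded system. Take the schedule of the enlarged containers found above and scale it by $1-\eta$. This gives bundles $z_r$ that complete the containers, and whose sum is at most $C$ and satisfies the rounded system.

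These conditions form a linear program whose data are cheap. The decoder solves it and outputs a solution $z$. Every solution satisfies (8), which proves part (b).

**Shares.** Let $r(j)$ be the container of job $j$. In the first case of Lemma C.5(b), put $\lambda_j=1$. In the second, let $\lambda_j$ be the rate of the job's final ramp divided by the rate of its container. These shares sum to at most $1/(1+\delta)\le1-\delta/2$ in each container.

Before truncation, the container with its rate multiplied by $\lambda_j$ covers the original job $j$. The original deadline $d_j$ is an integer, so truncation keeps the container's deadline at least $d_j$ and does not change its load on $[0,d_j]$. Applying Lemma 3.1(a) to the container gives $\lambda_jz_{r(j)}(X)\ge f_j(|X|)$ for all $X\subseteq[d_j]$, where $f_j$ is the original load. By the same lemma, $\lambda_jz_{r(j)}$ completes $j$. This proves part (c).

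**The family.** The length of the code and the number of containers are bounded by some $M=O(\Lambda)$ that does not depend on the jobs. Run the decoder, with its time limit $N^{O(1)}$, on every string of at most $M$ bits. Keep each output that is a template with at most $M$ bundles, and pad it with zero bundles. Add the zero template. The resulting family $\mathcal Z$ has all the required properties. □

### C.6 The Lower Bound

**Proof of Proposition 3.6.** Given positive integers $x_1,\dots,x_n\le X$ and $q$, it is NP-hard to decide whether exactly $q$ of the numbers sum to $X$. The problem is also W[1]-hard with parameter $q$ [8].

Let $T=2$ and $C=(4q-2)X$. For each $i$, create a job of value 1, deadline 2, demand $4X-x_i$ and parallelism bound $4X-2x_i$. Its loads at times $0,1,2$ are $0$, $x_i$ and $4X-x_i$. Add a special job of value $3q$ and deadline 1, whose demand and parallelism bound both equal $C-X$.

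Each ordinary job has demand at least $3X$, so a solution without the special job has value below $3q$. By Lemma 3.1(c), a set $J$ of ordinary jobs is feasible together with the special job if and only if
$$\sum_{i\in J}x_i\le X\qquad\text{and}\qquad\sum_{i\in J}(4X-x_i)\le4qX-X .$$
Adding the two inequalities gives $|J|\le q$. A set of size $q$ satisfies both exactly when its numbers sum to $X$.

Thus $OPT=4q$ on yes-instances, and $OPT\le4q-1$ otherwise. A $(1+\frac1{4q})$-approximation distinguishes the two cases, which proves both claims. □
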